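# A Sharp Threshold for MAP Restoration of Severely Blurred High Range Images in Compound Gauss Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation algorithms for compound Gauss Markov random fields (CGMRF) are designed to reach the maximum *a posteriori* (MAP) estimate of an image and its line process. We determine when that estimate is correct if the blur destroys part of the spectrum. The true line process is stationary, has trivial tail and satisfies a mild connectivity condition. The size and range of the image tend to infinity first, and the line penalty afterwards.

Let $\lambda$ be the density of contours, assumed equal in the two lattice directions, and let $|S|$ be the fraction of frequencies that survive the blur and the noise. If $\lambda<|S|$, the four neighbor MAP estimate recovers the image and its contours, with no separation condition. If $\lambda>|S|$, it does not. When the surviving frequencies lie in $[-\pi/4,\pi/4]^2$, the failure is total: a fraction $|S|$ of the image breaks into isolated pixels, the rest has no lines, and a true contour is marked no more often than any other site.

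**Keywords:** Image restoration, Compound Gauss-Markov Random Fields, Weak membrane, Super-resolution, Phase transition.

## 1 Introduction

A severe blur pushes most frequencies of an image below the noise level. Those frequencies can only be restored through the prior model, and for this purpose the model must account for discontinuities.

Compound random fields do so with a hidden line process, introduced by Geman and Geman[1] and carried over to Gaussian fields by Jeng and Woods[2]. The simplest resulting energy is the weak membrane of Blake and Zisserman[3]. Molina, Katsaggelos, Mateos, Hermoso and Segall[4] adapted stochastic and deterministic relaxation to this energy for severely blurred images of high range. Their target was the global MAP estimate, and they judged its line process against the known contours of Saturn. We study the question behind that comparison: when does the global MAP estimate have the true contours?

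Geman and Reynolds[5] and Nikolova[6] analyzed how minimizers of nonconvex energies form edges. Storath, Weinmann and Demaret[7] treated existence and computation for the Potts energy with blur. Recovery from low frequencies has been proved for sparse sequences by Donoho[8] and for separated spikes by Candès and Fernandez-Granda[9]. For piecewise constant images, see Ongie, Biswas and Jacob[10], whose edges are zeros of a trigonometric polynomial, and De Castro, Duval and Petit[11], who use total variation under a source condition. Sharp thresholds for random sparse signals were found by Wu and Verdú[12], for optimal or Gaussian measurements. We know of no earlier sharp threshold for a line process estimate under a prescribed blur.

We prove that the threshold is one contour element, in each direction, per surviving frequency. The difficulty is that a blur is far from a generic matrix. An image supported on a single row can be invisible, and the minimizer, which sees the data, may exploit any such degeneracy. We show that these degeneracies are confined to a set of zero entropy. That set is independent of the true contours, and below the threshold using it costs more lines than it saves.

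Several tools are borrowed. The link between spectral gaps and determinism goes back to prediction theory[13]; see also Borichev, Sodin and Weiss[14], and Ghosh[15] for random sets of uniqueness. Lemma 9 uses the counting of supports familiar from compressed sensing[12]. The core in Lemma 8 is an analogue of a cyclic flat of a matroid, and Lemma 11 is a dimension count in the style of Siegel's lemma.

In Sect. 2 we describe the model and in Sect. 3 the estimate. Its failure above the threshold is examined in Sect. 4, and recovery below it in Sect. 5. Sect. 6 contains examples and Sect. 7 the conclusions. The proofs are completed in the appendix.

## 2 Notation and Model

### 2.1 Line Process and Contours

The true line process $l$ assigns 0 or 1 to each edge of $\mathbb Z^2$. Its *regions* are the connected components left after the edges with $l=1$ are deleted. The graph distance in what remains is $\mathrm{dist}_l$.

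The estimate uses a finite set $\mathcal N$ of nonzero offsets containing $e_1$ and $e_2$. The four neighbor system is $\mathcal N=\{e_1,e_2\}$, and the eight neighbor system adds $e_1\pm e_2$. We write $\partial_vu(i)=u(i+v)-u(i)$, and assume:

**(A1)** $l$ is stationary and its tail $\sigma$-algebra is trivial.

**(A2)** At most one region is infinite, and $\mathrm E[\mathrm{dist}_l(0,v);\ \mathrm{dist}_l(0,v)<\infty]<\infty$ for $v\in\mathcal N$.

For instance, any stationary extremal Gibbs line process qualifies if the region of the origin has finite mean size.

The *contour set* $\Lambda_v$ consists of the pixels $i$ such that $i$ and $i+v$ lie in different regions. Its indicator is $l_v^*$ and its density is $\lambda_v=\Pr(0\in\Lambda_v)$. The mean of the $\lambda_v$ over $\mathcal N$ is $\bar\lambda$.

### 2.2 High Range Image Model

Let $\Delta_l$ be the Laplacian of the graph of edges with $l=0$, and let $\xi$ be standard Gaussian white noise independent of $l$. The true image is the CGMRF

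$$f=(I+H^2\Delta_l)^{-1/2}\xi. \tag{1}$$

In the notation of [4], $H^2=\phi/(1-4\phi)$ and intensities are measured in units of $\sigma_{\rm w}/\sqrt{1-4\phi}$. Thus $H$ is the range of the image relative to its variation inside a region.

Let $\Pi$ be the projection onto $\ker\Delta_l$ in $\ell^2$. It averages over each finite region and vanishes on the infinite one. By the spectral theorem, $f(0)\to X(0)$ in mean square as $H\to\infty$, where $X=\Pi\xi$. Almost surely $\Lambda_v=\{\partial_vX\neq0\}$.

### 2.3 Blur and Noise Models

We restrict $f$ to a square of $p=n^2$ pixels, with $n$ a power of two, and treat the square as a torus. The observation is

$$g=Df+\sigma z, \tag{2}$$

where $D$ is a real circular convolution with transfer function $\hat d$, and $z$ is independent standard Gaussian white noise. The quantities $H$, $D$ and $\sigma$ depend on $n$, and $H\to\infty$.

We write $|S|$ for the normalized area of a set of frequencies, and assume:

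**(A3)** There is an open set $S=-S$ in the frequency torus, containing 0 and with boundary of area zero, such that $|\hat d|/\sigma\to\infty$ uniformly on compact subsets of $S$, and $|\hat d|/\sigma\to0$ uniformly on compact sets disjoint from $\bar S$.

We call $S$ the *pass band*.

## 3 MAP Estimation

We consider the energy

$$U(u)=\frac{\|g-Du\|^2}{\sigma^2}+\|u\|^2+\beta\sum_{v\in\mathcal N}\sum_i\varphi\left(\frac{H\,\partial_vu(i)}{\sqrt\beta}\right),\qquad\beta\ge1. \tag{3}$$

For $\varphi(t)=\min(t^2,1)$, each pair of neighbors contributes

$$\min_{s\in\{0,1\}}\left[H^2(\partial_vu(i))^2(1-s)+\beta s\right].$$

With four neighbors, (3) is therefore the posterior energy of [4], minimized over the line process. It makes no use of the law of $l$.

More generally, $\varphi$ may be any even continuous function, nondecreasing on $[0,\infty)$, with $0\le\varphi(t)\le\min(t^2,1)$, $\varphi(1)>0$ and $\varphi(\infty)=1$. This includes the potential $t^2/(1+t^2)$ of Geman and McClure[16].

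The estimate $\hat f$ is any measurable choice with $U(\hat f)\le\min U+c_0p$, where $c_0\geq 0$ is fixed. Its line process is

$$\hat l_v(i)=\mathbf 1\{H|\partial_v\hat f(i)|>\sqrt\beta\}.$$

Brackets $\langle\cdot\rangle$ denote an expectation averaged over the pixels. For a quantity $a$ depending on $n$ and $\beta$, we write $\operatorname{Lim}a=a_0$ if both $\liminf_na$ and $\limsup_na$ tend to $a_0$ as $\beta\to\infty$. We also put

$$U_\beta=\limsup_n\ \mathrm E\,U(\hat f)/p.$$

A first bound comes from trying $u=f$. By (1) and Cauchy–Schwarz along a path,

$$\mathrm E[(f(i)-f(j))^2\mid l]=\sup_{u\neq 0}\frac{(u(i)-u(j))^2}{u^T(I+H^2\Delta_l)u}\le\frac{\mathrm{dist}_l(i,j)}{H^2}.$$

The first two terms of (3) have mean at most $p$ each. Contour pairs, and the $O(n)$ pairs across the seam of the torus, cost at most $\beta$ each. Hence (A2) gives

$$U_\beta\le\beta\sum_v\lambda_v+c_1, \tag{4}$$

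with $c_1$ independent of $\beta$.

## 4 Instability of the MAP Solution

There is a second way to explain the data, with lines that do not depend on the image. We construct it by combining multicoset sampling[17] with the staircase bases of Möller and Buchberger[18]. Throughout the paper, pixels are ordered by $i\prec j$ if $\alpha\cdot i<\alpha\cdot j$, where $\alpha=(1,\sqrt2)$.

Let $q$ be a power of two, and divide the frequency torus into cells $2\pi(k+[0,1)^2)/q$. Let $\Theta$ index the cells whose closures meet $\bar S$, so that $\#\Theta/q^2\to|S|$ as $q\to\infty$. For $x\in\mathbb N^2$ put

$$y_x=(e^{-2\pi\mathrm i\,k\cdot x/q})_{k\in\Theta}.$$

Scan $\mathbb N^2$ in increasing order, and keep $x$ whenever $y_x$ is not a combination of earlier vectors. The kept set $G$ indexes a basis of $\mathbb C^\Theta$ and lies in $\{0,\dots,q-1\}^2$.

Multiplying a linear relation by $y_{e_1}$ or $y_{e_2}$ shows that if $x$ is rejected, so are $x+e_1$ and $x+e_2$. The rows and columns of $G$ are therefore intervals, and

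$$\#\big(G\cup(G-v)\big)\le\#\Theta+q\|v\|_1.$$

Let $u$ be supported on $G+q\mathbb Z^2$, and let $u_x$ be its part on $x+q\mathbb Z^2$. For a discrete frequency $\theta$ in the cell $k=0$, the Fourier transform of $u$ at $\theta+2\pi k/q$ is $\sum_{x\in G}y_x(k)\hat u_x(\theta)$. The numbers $\hat u_x(\theta)$ can be prescribed freely. So we can choose $u$ with the same transform as $f$ on all cells of $\Theta$, and with $\|u\|\le c(q)\|f\|$.

By (A3), $\mathrm E\|D(u-f)\|^2/\sigma^2=o(p)$. We insert the real part of $u$ in (3), and let $n$, $\beta$ and $q$ tend to infinity in that order. This gives

$$\limsup_{\beta\to\infty}U_\beta/\beta\le\#\mathcal N\,|S|. \tag{5}$$

These patches of false point sources are cheaper than the true contours when $\bar\lambda>|S|$. All the theorems below assume (A1)–(A3).

**Theorem 1.** *If $\bar\lambda>|S|$, then*

$$\liminf_{\beta\to\infty}\ \liminf_n\ \langle|\hat f-f|\rangle>0.$$

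*If $\lambda_v>|S|$ for every $v\in\mathcal N$, then also $\operatorname{Lim}\langle\hat l_v\rangle=|S|$ for every $v$.*

Just above the threshold, Theorem 1 would still allow the estimate to keep most contours. For a severe blur it does not.

**Theorem 2.** *Suppose that $\lambda_v>|S|$ for every $v\in\mathcal N$ and that $S\subset[-\pi/4,\pi/4]^2$. Let $\deg(i)$ be the number of active elements of $\hat l$ between $i$ and its four nearest neighbors. Then*

1. $\operatorname{Lim}\langle\mathbf 1\{\deg=4\}\rangle=|S|$ *and* $\operatorname{Lim}\langle\mathbf 1\{\deg=0\}\rangle=1-|S|$;
2. $\operatorname{Lim}\langle\hat l_v\,l_v^*\rangle=|S|\,\lambda_v$ *for* $v=e_1,e_2$;
3. $\operatorname{Lim}\langle(\hat f-f)^2\rangle=\infty$.

By the second statement, the estimate marks true contours at the same rate as lines placed at random.

## 5 Recovery Below the Threshold

When the construction of Sect. 4 is more expensive than the true contours in every direction, no other construction helps.

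**Theorem 3.** *If $\lambda_v<|S|$ for every $v\in\mathcal N$, there is a constant $c_2$ such that, for all $\beta\ge1$ and all $v$,*

$$\limsup_n\ \langle|\hat l_v-l_v^*|\rangle\le\frac{c_2}{\beta},\qquad\limsup_n\ \langle|\hat f-f|\rangle\le\frac{c_2}{\sqrt\beta}.$$

Theorems 1 and 3 give the threshold.

**Corollary 4.** *For four neighbors and $\lambda_{e_1}=\lambda_{e_2}=\lambda\neq|S|$, we have $\operatorname{Lim}\langle|\hat f-f|\rangle=0$ if and only if $\lambda<|S|$. In both cases $\operatorname{Lim}\langle\hat l_v\rangle=\min(\lambda,|S|)$.*

The threshold depends on the blur only through the area of its pass band, and on the scene only through the density of its contours.

## 6 Examples

Consider the atmospheric point spread function of [4],

$$d(i)\propto(1+|i|^2/R^2)^{-\delta},\qquad\delta>1,$$

normalized and periodized. Its continuous Fourier transform is a multiple of $t^{\delta-1}K_{\delta-1}(t)$ at $t=R|\theta|$, where $K$ is the modified Bessel function. This function is positive and its logarithm is $-t+O(\log(2+t))$. Poisson summation gives $\hat d(\theta)=\exp(-R|\theta|+o(R))$ uniformly on $[-\pi,\pi]^2$.

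Keep the noise comparable to the variation inside regions, $\sigma\asymp1/H$. Let $R\to\infty$ with $(\log H)/R\to\rho\in(0,\pi)$. Then $S$ is the disk of radius $\rho$ and $|S|=\rho^2/4\pi$. In the setting of Corollary 4 with $\lambda<\pi/4$, the critical range is

$$\log H\sim2R\sqrt{\pi\lambda}. \tag{6}$$

If $\lambda\le\pi/64$, Theorem 2 applies for every $\rho$ below the critical value. The estimate then passes directly from complete recovery to complete failure.

As a scene, take a Poisson–Voronoi tessellation with one cell per $L^2$ pixels, with a line between nearest neighbors in different cells. The cell containing a pixel is determined within a radius with exponential tails, which gives (A1) and (A2). For large $L$, the pixels $0$ and $v$ lie in different cells with probability $(4+o(1))|v|/(\pi L)$[19]. So (6) becomes $\log H\approx4R/\sqrt L$. The estimate needs on the order of $L$ frequencies per cell.

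It is suggested in [4] that eight neighbors would improve the line process. They do not improve the threshold. In this example they raise $\bar\lambda$ by a factor of at least $(1+\sqrt2)/2-o(1)$. Thus, for large $L$ and $\lambda<|S|<1.2\lambda$, the four neighbor estimate recovers the image and the eight neighbor estimate does not.

## 7 Conclusions

For high range images and a large line penalty, the MAP estimate is correct when contour elements are fewer than surviving frequencies in every direction. It fails when they are more numerous on average. This is a property of the energy, so a better optimizer cannot remove it.

We have not treated the case of equality, or the anisotropic window $\bar\lambda\le|S|\le\max_v\lambda_v$. The results give no rate in $n$ or $H$, and the failure theorems say nothing about small $\beta$.

## Appendix: Proofs of the Theorems

### A.1 Passage to the Infinite Lattice

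**Definition 5.** A *competitor* is a real field $X'$, jointly stationary with $(l,\xi)$, such that $\mathrm EX'(0)^2<\infty$ and the spectral measure of $Z=X'-X$ gives no mass to $S$. The spectral measure is taken without centering.

Equivalently, $a*Z=0$ a.s. whenever $\hat a$ is smooth with compact support in $S$. This property survives weak limits with bounded second moments. It also passes to ergodic components, which keep the law of $(l,\xi)$ because that law is ergodic.

We put $\Lambda'_v=\{\partial_vX'\ne0\}$, with density $\lambda'_v$. The *regions of $X'$* are the components of the graph joining $i$ to $i+v$ whenever $v\in\mathcal N$ and $i\notin\Lambda'_v$. The number of finite ones per pixel is $\kappa'$.

**Lemma 6.** *Fix $\beta$. Every sequence $n\to\infty$ has a subsequence along which $(l,\xi,l^*,f,\hat f,\hat l)$, seen from a uniformly chosen pixel, converges in law to $(l,\xi,l^*,X,X',l')$. Here $X'$ is a competitor, $l'_v=1$ on $\Lambda'_v$, and*

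$$\mathrm EX'(0)^2+\beta\sum_v\big(\lambda'_v+\varphi(1)\epsilon_v\big)\le U_\beta, \tag{7}$$

*where $\epsilon_v=\Pr(l'_v(0)=1,\ 0\notin\Lambda'_v)$. Moreover $\langle|\hat f-f|\rangle\to\mathrm E|Z(0)|$.*

*Proof.* Extend the fields periodically. By (4), $\langle\hat f^2\rangle$ is bounded, which gives tightness and uniform integrability. The limit is stationary.

By (2) and (4), $\mathrm E\|D(\hat f-f)\|^2/\sigma^2=O(p)$. So (A3) gives $\langle|a*(\hat f-f)|^2\rangle\to0$ for every $a$ as above. Since $a$ is summable, $a*Z=0$.

Fix $t>0$. For large $n$, $|\partial_v\hat f|>t$ implies $\hat l_v=1$, and

$$\varphi(H\partial_v\hat f/\sqrt\beta)\ge\varphi(1)\hat l_v+(1-\varphi(1))\mathbf 1\{|\partial_v\hat f|>t\}-o(1).$$

The remaining claims follow from the portmanteau theorem, on letting $t\to0$. □

### A.2 Dimension and Entropy

All random sets and subspaces below are jointly stationary. The density of a random set $A$ is $|A|$. For a closed random subspace $V\subset\ell^2(\mathbb Z^2;\mathbb C^m)$, let $\dim V$ be the expected trace of the block at the origin of the projection onto $V$. This is the Murray–von Neumann dimension, and we use its standard properties (see Lück[20]):

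- It is monotone, and continuous along increasing sequences.
- Nested subspaces of equal dimension coincide a.s.
- $\dim V=\dim(V\cap\ker T)+\dim\overline{TV}$ for every bounded stationary operator $T$.

Let $PW_S\subset\ell^2$ consist of the functions with spectrum in $S$, and let $P$ be the projection onto it. Then $\dim PW_S=|S|$ and $\dim\ell^2(A)=|A|$.

If $V\subset PW_S$ and $S_1\subset S$ is compact, then $\dim(V\cap PW_{S_1})\ge\dim V-|S\setminus S_1|$. Hence the elements of $V$ whose spectrum is compact in $S$ are dense in $V$. We call such functions *interior*. Since $S=-S$, we have $\sum_iu(i)w(i)=0$ whenever $Pu=0$ and $w\in PW_S$.

Write Ent for Shannon entropy. A finite-valued stationary field $a$ has entropy $h(a)=\mathrm{Ent}(a(0)\mid a(i),i\prec0)$. The events that generate fields of zero entropy form the Pinsker $\sigma$-algebra $\mathcal P$. We recall two classical facts (see Conze[21]) and their reasons.

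**(E1)** *$\mathcal P$ contains the remote past $\bigcap_j\sigma(a(i):i\prec j)$ of every finite-valued field $a$.* Indeed, let $a'$ be a finite-valued stationary field measurable with respect to it. Pinsker's formula gives

$$h(a)=h(a,a')=h(a')+\mathrm{Ent}(a(0)\mid a(i),i\prec0;\ a')=h(a')+h(a).$$

**(E2)** *$\mathcal P$ is independent of $l$.* Let $a(0)$ be the restriction of $l$ to a finite window, and let $h(a')=0$. Along the sublattice $m\mathbb Z^2$ the field $a'$ still has entropy zero, so the entropy of $a$ there is at most $\mathrm{Ent}(a(0)\mid a'(0))$. By (A1), that entropy tends to $\mathrm{Ent}(a(0))$ as $m\to\infty$.

**Lemma 7.** *If $y\in\ell^1$ vanishes on some set $\{i\prec j\}$ and $\hat y$ vanishes near 0, then $y=0$.*

*Proof.* Take $j=0$. The function $t\mapsto\hat y(t\alpha)$ is analytic in the lower half plane, continuous up to the real axis, and zero on an interval. So it vanishes identically. The line $\mathbb R\alpha$ is dense in the torus. □

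For a random set $A$ define

$$r(A)=\dim\overline{P\ell^2(A)},\qquad\mathcal W(A)=\{w\in PW_S:w|_A=0\},\qquad\mathcal U(A)=\ell^2(A)\cap\ker P.$$

Then $\dim\mathcal W(A)=|S|-r(A)$ and $\dim\mathcal U(A)=|A|-r(A)$.

The *hull* $\bar A$ is the set of common zeros of $\mathcal W(A)$, so $r(\bar A)=r(A)$. The *core* of $A$ is the union of the supports of the elements of $\mathcal U(\bar A)$.

**Lemma 8.** *Let $K$ be the core of any stationary random set $A$.*

1. *If $K\subset A_1\subset\bar A$, then $r(A_1)=r(K)+|A_1\setminus K|$ and $\bar A_1=A_1$. In particular $\bar A=A\cup K$ and $r(A)=r(K)+|A\setminus K|$.*
2. $|S|\,|K|\le r(K)\le|A\cap K|$.
3. *$K$ has zero entropy.*

*Proof.* We have $\mathcal U(A_1)=\mathcal U(K)$, which gives the formula for $r(A_1)$. The formula also applies to $\bar A_1$, which has the same rank, so $\bar A_1=A_1$. Taking $A_1=A\cup K$ proves the rest of statement 1.

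The upper bound in statement 2 follows from $r(A)\le|A|$. For the lower bound, $P\mathbf 1_KP$ is dominated by the projection onto $\overline{P\ell^2(K)}$, and its expected diagonal entry is $|S||K|$.

By statement 1, almost every realization of $K$ has two properties:

- For each $i\in K$, some $u\in\mathcal U(K)$ has $u(i)\ne0$.
- For each $i\notin K$, some interior $w\in\mathcal W(K)$ has $w(i)\ne0$.

Suppose that two such realizations $K_1,K_2$ agree on $\{i\prec0\}$ and that $0\in K_1\setminus K_2$. Choose $u$ for $K_1$ and $w$ for $K_2$, both nonzero at 0. The product $uw$ is summable and vanishes on $\{i\prec0\}$. Its transform vanishes near 0, because small modulations of $w$ stay in $PW_S$. This contradicts Lemma 7. So the past of $K$ determines whether $0\in K$. □

### A.3 Proofs of Theorems 1 and 3

The Gaussian levels force a competitor to reproduce each true region separately.

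**Lemma 9.** *Let $X'$ be a competitor. Almost surely, for every finite true region $C$, the vector $P\mathbf 1_C$ lies in the closed span of the $P\mathbf 1_{C'}$, where $C'$ runs over the finite regions of $X'$. Moreover, if $K_v$ is the core of $\Lambda'_v$, then $\Lambda_v\subset\Lambda'_v\cup K_v$ and*

$$\lambda'_v\ge\lambda_v(1-|K_v|)+|S|\,|K_v|. \tag{8}$$

*Proof.* Let $F$ be a convolution whose transfer function is continuous, even, at most 1, positive on $S$ and zero elsewhere. Let $\Pi'$ be the projection onto the closed span of the $\mathbf 1_{C'}$.

In a square of $p$ pixels, let $F_n$ be the compression of $F$. Let $\Pi_n$ be the projection onto the span of the true regions contained in the square. Let $\Pi'_n$ average over the components of the graph of $X'$ restricted to the square. For an integer $k\ge1$ put

$$J_n=F_n\Pi'_n,\qquad T_n=(I-J_nJ_n^T)^kF_n\Pi_n.$$

In the square, $\Pi'_nX'=X'$, and so

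$$F_n\Pi_n\xi=J_nX'-F_nZ+F_n(\Pi_n\xi-X).$$

The second term has mean square norm $o(p)$ by Fejér's theorem and Definition 5. So does the third, since on average $o(p)$ pixels lie in finite regions that leave the square. Also

$$\|(I-J_nJ_n^T)^kJ_n\|^2\le\max_{0\le x\le1}x(1-x)^{2k}\le1/k.$$

Therefore

$$\limsup_n\ k\,\mathrm E\|T_n\xi\|^2/p\le\mathrm EX'(0)^2. \tag{9}$$

For a fixed real contraction $T$, with Frobenius norm $\|T\|_{\rm F}$,

$$\mathrm Ee^{-k\|T\xi\|^2/2}=\det(I+kT^TT)^{-1/2}\le(1+k)^{-\|T\|_{\rm F}^2/2}.$$

Given $l$, the matrix $T_n$ is one of at most $2^{p\#\mathcal N}$ fixed contractions. Summing over them and applying Jensen's inequality, we get

$$\log(1+k)\,\mathrm E\|T_n\|_{\rm F}^2\le k\,\mathrm E\|T_n\xi\|^2+2p\,\#\mathcal N\log2. \tag{10}$$

As the square exhausts the lattice, $F_n,\Pi_n,\Pi'_n$ converge strongly to $F,\Pi,\Pi'$. Put $J=F\Pi'$. By stationarity, (9) and (10),

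$$\mathrm E\|(I-JJ^T)^kF\Pi\delta_0\|^2=O(1/\log(1+k)).$$

The powers converge strongly to the projection onto $\ker J^T$. So the range of $F\Pi$ is a.s. orthogonal to $\ker J^T$.

An interior $w$ orthogonal to all the $\mathbf 1_{C'}$ has the form $Fw'$ with $w'\in\ker J^T$. It is therefore orthogonal to all the $\mathbf 1_C$. Density of interior elements proves the first claim.

Applying $\partial_v$, we find $P\partial_v\mathbf 1_C\in\overline{P\ell^2(\Lambda'_v)}$. Let $w\in\mathcal W(\Lambda'_v)$ be interior. Its small modulations also lie in $\mathcal W(\Lambda'_v)$, so the transform of the finitely supported function $w\,\partial_v\mathbf 1_C$ vanishes near 0. That function is therefore zero.

By (A2), the supports of the $\partial_v\mathbf 1_C$ cover $\Lambda_v$. Hence $\Lambda_v$ lies in the hull $\Lambda'_v\cup K_v$. Finally, $K_v$ is independent of $l$ by Lemma 8 and (E2), so

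$$\lambda'_v\ge|\Lambda_v\setminus K_v|+|\Lambda'_v\cap K_v|\ge\lambda_v(1-|K_v|)+|S||K_v|.\qquad\square$$

*Proof of Theorem 1.* Take any limits given by Lemma 6. By (5) and (7), as $\beta\to\infty$,

$$\sum_v\big(\lambda'_v+\varphi(1)\epsilon_v\big)\le\#\mathcal N\,|S|+o(1).$$

Put $s=\bar\lambda-|S|$. For large $\beta$, some $v$ has $|\Lambda_v\setminus\Lambda'_v|\ge s/2$. Choose $t>0$ with $\Pr(0<|\partial_vX(0)|<t)\le s/4$ for all $v$. Then

$$2\,\mathrm E|Z(0)|\ge\mathrm E|\partial_vZ(0)|\ge ts/4.$$

If every $\lambda_v>|S|$, then (8) gives $\lambda'_v\ge|S|$ for every $v$. Hence

$$\lambda'_v\to|S|,\qquad\epsilon_v\to0, \tag{11}$$

which proves the second claim. □

*Proof of Theorem 3.* Choose an open symmetric $S_0$ with $\bar S_0\subset S$ and $|S_0|>\max_v\lambda_v$. Lemmas 8 and 9 also hold for $S_0$, and in this proof hulls and cores refer to $S_0$. Take a limit given by Lemma 6. By (4), (7) and (8),

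$$\mathrm EX'(0)^2+\beta\sum_v\Big((|S_0|-\lambda_v)|K_v|+\varphi(1)\epsilon_v\Big)\le c_1. \tag{12}$$

*Step 1: $\partial_vZ$ vanishes outside $K_v$.* Choose $q$ with $\bar S_0+[-2\pi/q,2\pi/q]^2\subset S$. There is a rapidly decreasing function $a$, with spectrum in $[-2\pi/q,2\pi/q]^2$, that equals 1 at the origin and 0 on the rest of $q\mathbb Z^2$. A product of sinc functions and a band-limited window will do.

Let $B$ be an independent uniformly chosen coset of $q\mathbb Z^2$. By Lemma 8, $K_v\cup(\Lambda'_v\setminus B)$ is its own hull. So for $i\in B\setminus K_v$ there is $w\in PW_{S_0}$ that vanishes on this set and has $w(i)\ne0$.

The function $\tilde w=w\,a(\cdot-i)$ is rapidly decreasing and has compact spectrum in $S$. Almost surely $Z$ grows at most polynomially and its distributional transform vanishes on $S$. Thus $\sum_j\tilde w(j)\partial_vZ(j)=0$. By Lemma 9, $\partial_vZ$ is supported on $\Lambda'_v\cup K_v$, where $\tilde w$ vanishes except possibly at $i$. Hence $\partial_vZ(i)=0$. Every coset has positive probability, so the step is proved.

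*Step 2: the error bounds.* By Step 1 and (12),

$$\Pr(l'_v(0)\ne l^*_v(0))\le|K_v|+\epsilon_v=O(1/\beta).$$

Let $\chi$ be smooth, supported in $S$ and equal to 1 near 0. We can write

$$1-\chi(\theta)=\sum_{m=1}^2\hat a_m(\theta)(e^{\mathrm i\theta_m}-1)$$

with smooth $\hat a_m$. Then $Z=\sum_ma_m*\partial_{e_m}Z$ with summable $a_m$. By Step 1, Cauchy–Schwarz and (12),

$$\mathrm E|Z(0)|\le2\sum_m\|a_m\|_1\,|K_{e_m}|^{1/2}\,(\mathrm EZ(0)^2)^{1/2}=O(\beta^{-1/2}).\qquad\square$$

### A.4 Proof of Theorem 2

We show that a competitor with about $|S|$ lines per pixel in each direction must also have $|S|$ regions per pixel. Two more lemmas are needed.

**Lemma 10.** *If $S\subset[-\pi/4,\pi/4]^2$ and $\mathcal W(A)\ne0$ a.s., then $|A|\le7/16$.*

*Proof.* Let $0\ne w\in\mathcal W(A)$. On each row or column, $w$ extends to an entire function of type at most $\pi/4$ that is bounded on the real axis. By Jensen's formula, it vanishes identically there if it vanishes on a set of integers of density greater than $1/4$.

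By the ergodic theorem, $A$ has a density in each row, and the set of rows where this exceeds $1/4$ has a density too. The function $w$ vanishes on those rows. Looking along a column on which $w\not\equiv0$, we see that their density is at most $1/4$. So $|A|\le\frac14+\frac34\cdot\frac14$. □

The *first* and *last points* of a nonzero finitely supported vector are the extremes of its support in the order $\prec$. Diameters are taken in the maximum norm. Let $[M]=\{0,\dots,M-1\}^2$. For a tuple $w=(w_m)_{m\in[M]}$ define

$$(\psi\diamond w)(j)=\sum_{m\in[M]}\psi(j-m)\,w_m(j-m).$$

**Lemma 11.** *In an ergodic system, let $A$ be a random set. Let $\mathcal G$ be a stationary family of vectors with supports of diameter at most $b$, with boundedly many at each pixel and $\gamma$ per pixel on average. Suppose that $r(A)+\gamma<|S|$.*

*Then there are $M$ and a compact $S_1\subset S$ such that, a.s., some nonzero tuple $w$ with entries in $\mathcal W(A)\cap PW_{S_1}$ satisfies $\psi\diamond w=0$ for every finitely supported $\psi$ with*

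$$P\psi\in\overline{P(\ell^2(A)+\operatorname{span}\mathcal G)}.$$

*The last nonzero entry of $w$ vanishes at the last point of every such $\psi\ne0$.*

*Proof.* Choose $S_1$ so that $\mathcal W(A)\cap PW_{S_1}$ has dimension $\gamma_1>\gamma$. The tuples form a space of dimension $M^2\gamma_1$. For each $\psi\in\mathcal G$, the equation $\psi\diamond w=0$ consists of at most $(M+b)^2$ linear conditions. For large $M$, the solutions have dimension at least $M^2\gamma_1-(M+b)^2\gamma>0$. By ergodicity a nonzero solution exists a.s.

The transform of $\psi\diamond w$ at $\theta$ is $\sum_i\psi(i)w^\theta(i)$, where

$$w^\theta(i)=\sum_me^{-\mathrm i\theta\cdot(i+m)}w_m(i).$$

For small $\theta$, the function $w^\theta$ lies in $PW_S$ and annihilates $\ell^2(A)$ and $\mathcal G$. So it annihilates every $\psi$ in the statement. The transform of $\psi\diamond w$ is then a trigonometric polynomial vanishing near 0, and $\psi\diamond w=0$.

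If $w_{m^*}$ is the last nonzero entry and $i$ is the last point of $\psi$, then $(\psi\diamond w)(i+m^*)=\psi(i)w_{m^*}(i)$. □

**Proposition 12.** *Suppose that $S\subset[-\pi/4,\pi/4]^2$ and $\lambda_{e_1}>|S|$. There is $\eta>0$ such that every ergodic competitor with $\kappa'<|S|$ has $\lambda'_{e_1}\ge|S|+\eta$.*

*Proof.* We drop the index $e_1$ and put $s=\lambda-|S|$. Let $\mathcal G$ consist of the vectors $\partial\mathbf 1_C$, for finite true regions $C$, whose supports have diameter at most $b$. Choose $b$ so that these supports cover $\Lambda$ except for a set of density at most $s/4$.

The last point of $\partial\mathbf 1_C$ is the last pixel of $C$. The last points of members of $\mathcal G$ have some density $\kappa_0>0$. Set

$$c=\frac{s}{16(2b+1)^2},\qquad\eta=c\,(\kappa_0/18)^{\lceil1/c\rceil}.$$

Suppose that an ergodic competitor has $\kappa'<|S|$ and $\lambda'<|S|+\eta$.

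*Step 1: the excess of a set.* We have $r(\Lambda')=|S|$. Otherwise $\mathcal W(\Lambda')\neq0$ a.s., so the core of $\Lambda'$ has density at most $7/16$, and (8) gives $\lambda'\ge|S|+9s/16$. Consequently, for every random set $K$,

$$e(K):=r(K)+|\Lambda'\setminus K|-|S|\ge0. \tag{13}$$

Also $e(\emptyset)<\eta$.

*Step 2: generators for the competitor.* Let $\mathcal G'$ consist of the vectors $\partial\mathbf 1_{C'}$ with supports of diameter at most $b'$, together with the $\delta_i$ for $i$ in the supports of the remaining $\partial\mathbf 1_{C'}$. Here $C'$ runs over the finite regions of $X'$. For large $b'$, this family has fewer than $|S|$ members per pixel.

Let $V$ and $V'$ be the closed spans of $\mathcal G$ and $\mathcal G'$. Then $V'\subset\ell^2(\Lambda')$, and $PV\subset\overline{PV'}$ by Lemma 9. For every closed random subspace $V_0\subset V$,

$$\{x\in V_0:Px\in PV'\}\ \text{ is dense in }V_0. \tag{14}$$

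Indeed, the pairs $(x,y)\in V_0\oplus V'$ with $Px=Py$ have dimension $\dim V_0+\dim V'-\dim\overline{PV'}$. Those with $x=0$ have dimension $\dim V'-\dim\overline{PV'}$. So the closure of the set in (14) has dimension $\dim V_0$.

Put $\mathcal U_0=\overline{V+V'}\cap\ker P$.

*Step 3: $\mathcal U_0$ satisfies local equations of zero entropy.* The family $\mathcal G\cup\mathcal G'$ has finitely many shapes. Encode it by a finite-valued field $\omega$, which lists at each pixel the members whose last point is there.

Apply Lemma 11 to $\mathcal G'$ with $A=\emptyset$, obtaining $M$ and $S_1$. For any configuration $\omega'$, let $\mathcal T(\omega')$ be the space of tuples $w$ with entries in $PW_{S_1}$ such that $\psi\diamond w=0$ for all $\psi$ listed in $\omega'$. Since $PV\subset\overline{PV'}$, the lemma gives $\mathcal T(\omega)\ne0$ a.s.

Suppose that $\omega'$ agrees with $\omega$ on some set $\{i\prec i_0\}$, and let $w\in\mathcal T(\omega')$ and $u\in\mathcal U_0$. For $j$ far enough in the past, the two configurations list the same vectors meeting $j-[M]$, so $(u\diamond w)(j)=0$. The function $u\diamond w$ is summable, and its transform vanishes near 0 because $Pu=0$. By Lemma 7, $u\diamond w=0$.

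Let $E_j$ be the span of the functionals $u\mapsto(u\diamond w)(j)$, over all such $\omega'$ and $w$. We regard them as vectors supported on $j-[M]$. We have just shown that $E_j$ annihilates $\mathcal U_0$.

The space $E_j$ is a Borel function of $\omega$. Indeed, the pairs $(\omega',w)$ with $w\in\mathcal T(\omega')$ and $\|w\|\le1$ form a compact set for the product and weak topologies, so the graph of $E_j$ is $\sigma$-compact. By construction $E_j$ depends only on the remote past of $\omega$. By (E1), it is $\mathcal P$-measurable.

Let $m^*$ be the last index at which $\mathcal T(\omega)$ has a nonzero entry. It is constant by ergodicity. The common zeros of the entries $w_{m^*}$, $w\in\mathcal T(\omega)$, have density at most $7/16$ by Lemma 10. Therefore

$$\Pr\big(E_j\text{ has an element with first point }j-m^*\big)\ge9/16. \tag{15}$$

*Step 4: counting these equations in a square.* Let $K$ be a core with $|K|\le7/16$, and let $Q$ be a fixed square of side $q$. Let $E_Q$ consist of the elements of $\sum_{j-[M]\subset Q}E_j$ that vanish on $K$. By (15), for large $q$, its ordinary dimension has mean at least

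$$\tfrac9{16}(q-M)^2-\tfrac7{16}q^2\ge q^2/9.$$

This dimension equals the number of distinct first points of elements of $E_Q$. Since $E_Q$ is $\mathcal P$-measurable, it is independent of $l$. So, on average, at least $\kappa_0q^2/9$ of these first points $i$ are also last points of members $\psi_i\in\mathcal G$. For each such $i$, choose $y_i\in E_Q$ with first point $i$.

The restrictions of the $y_i$ to $Q\cap\Lambda'\setminus K$ are linearly independent. To see this, suppose that a nontrivial combination vanishes there. It then annihilates $V'$ and $\mathcal U_0$, and hence $V$ by (14). But if $i$ is the first index occurring in the combination, its support meets that of $\psi_i$ exactly at $i$. So it does not annihilate $\psi_i$, a contradiction.

Let $Y_Q$ be the space of vectors supported on $Q\cap\Lambda'\setminus K$ that are annihilated by $E_Q$. Its codimension among all vectors supported there has mean at least $\kappa_0q^2/9$.

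*Step 5: enlarging the core.* Suppose in addition that $e(K)<\kappa_0t/18$, where $0<t\le c$. We construct, in an ergodic extension, a core $K^+$ with

$$e(K^+)<t,\qquad|K|+c\le|K^+|\le7/16. \tag{16}$$

Let $B$ be an array of squares of side $q$ with period $\lceil q/\sqrt t\,\rceil$, translated independently and uniformly. For large $q$, we have $t/2\le|B|\le t$, and the pixels within distance $b$ of $B$ have density at most $2t$.

By Step 4, the codimensions of the $Y_Q$, over the squares $Q$ of $B$, total at least $\kappa_0t/18$ per pixel. Pass to an ergodic component in which this remains true. The joint law of the earlier variables is unchanged, since it was ergodic.

Let $A=K\cup(\Lambda'\setminus B)$, and let $\mathcal G_0$ consist of bases of these spaces $Y_Q$, with $\gamma$ members per pixel. Then

$$r(A)+\gamma\le r(K)+|\Lambda'\setminus K|-\kappa_0t/18<|S|.$$

Let $V_0$ be the closed span of the members of $\mathcal G$ whose supports avoid $B$. Suppose that $x\in V_0$, $y\in V'$ and $Px=Py$. For each square $Q$ of $B$, the space $E_Q$ annihilates both $x$ and $y-x\in\mathcal U_0$, and hence $y$. Thus $y\in\ell^2(A)\oplus\bigoplus_QY_Q$. By (14),

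$$PV_0\subset\overline{P(\ell^2(A)+\operatorname{span}\mathcal G_0)}.$$

Let $\Gamma$ be the set of last points of the nonzero vectors $\psi\mathbf 1_{A^c}$, where $\psi\in\mathcal G$ avoids $B$. It is disjoint from $K\cup\Lambda'$. By Lemma 11, $\mathcal W(A\cup\Gamma)\ne0$ a.s.

We next bound $|\Gamma|$ from below. By (E2), (13) and Lemma 8,

$$|\Lambda\setminus(K\cup\Lambda')|\ge\lambda(1-|K|)-|\Lambda'\setminus K|\ge s(1-|K|)-e(K)\ge s/2.$$

Discard the points not covered by $\mathcal G$ and those within distance $b$ of $B$. The remaining points have density at least $s/4-2t\ge s/8$, and each is within distance $b$ of $\Gamma$. So $|\Gamma|\ge2c$.

Let $K^+$ be the core of $A\cup\Gamma$. It contains $K$, because $K$ is the union of the supports of $\mathcal U(K)$. By Lemma 10, $|K^+|\le7/16$. By Lemma 8,

$$|S|>r(A\cup\Gamma)\ge r(K^+)+|\Lambda'\setminus K^+|-t+|\Gamma\setminus K^+|.$$

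That is, $e(K^+)+|\Gamma\setminus K^+|<t$. Both terms are nonnegative by (13). So $e(K^+)<t$ and $|\Gamma\cap K^+|\ge2c-t\ge c$, which proves (16).

*Step 6: iteration.* Start from $K=\emptyset$, and apply Step 5 with $t=\eta(18/\kappa_0)^k$ for $k=1,\dots,\lceil1/c\rceil$. All these values are at most $c$. The final core has density at least 1 and at most $7/16$, a contradiction. □

*Proof of Theorem 2.* Take any limits given by Lemma 6, and let $\beta\to\infty$. By (8), almost every ergodic component has $\lambda'_{e_1}\ge|S|$. By (11), the mean of $\lambda'_{e_1}$ over the components tends to $|S|$. So the components with $\lambda'_{e_1}\ge|S|+\eta$ have vanishing weight, and Proposition 12 gives $\kappa'\ge|S|-o(1)$.

Let $s_1$ be the density of single pixel regions of $X'$. Let $s_2$ be the expected number of nearest neighbor jumps at the origin, counted only when the origin is not such a region. Every other finite region has at least six boundary edges, so

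$$4s_1+s_2=2(\lambda'_{e_1}+\lambda'_{e_2})=4|S|+o(1),\qquad s_1+s_2/6\ge\kappa'\ge|S|-o(1).$$

Hence $s_2\to0$ and $s_1\to|S|$. Since $\epsilon_v\to0$, statement 1 follows.

In any weak limit of $(l^*,l')$ as $\beta\to\infty$, each pixel has either four active nearest neighbor lines or none. So these lines are all active, with probability $|S|$, or all inactive. This event is translation invariant, and is therefore independent of the ergodic field $l^*$. That proves statement 2.

If statement 3 failed, $\mathrm EX'(0)^2$ would stay bounded along some sequence $\beta\to\infty$. A weak limit would be a competitor that is constant with probability at least $1-|S|>0$. Some of its ergodic components would have $\lambda'_{e_1}=0$, contradicting (8). □

## References

1. Geman, S. and Geman, D., Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images, *IEEE Trans. PAMI*, **6**, 721–741 (1984).
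2. Jeng, F.C. and Woods, J.W., Simulated annealing in compound Gaussian random fields, *IEEE Trans. Inform. Theory*, **36**, 94–107 (1990).
3. Blake, A. and Zisserman, A., *Visual Reconstruction*, MIT Press (1987).
4. Molina, R., Katsaggelos, A.K., Mateos, J., Hermoso, A. and Segall, C.A., Restoration of severely blurred high range images using stochastic and deterministic relaxation algorithms in compound Gauss Markov random fields, *Pattern Recognition*, **33**, 555–571 (2000).
5. Geman, D. and Reynolds, G., Constrained restoration and the recovery of discontinuities, *IEEE Trans. PAMI*, **14**, 367–383 (1992).
6. Nikolova, M., Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares, *Multiscale Model. Simul.*, **4**, 960–991 (2005).
7. Storath, M., Weinmann, A. and Demaret, L., Jump-sparse and sparse recovery using Potts functionals, *IEEE Trans. Signal Process.*, **62**, 3654–3666 (2014).
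8. Donoho, D.L., Superresolution via sparsity constraints, *SIAM J. Math. Anal.*, **23**, 1309–1331 (1992).
9. Candès, E.J. and Fernandez-Granda, C., Towards a mathematical theory of super-resolution, *Comm. Pure Appl. Math.*, **67**, 906–956 (2014).
10. Ongie, G., Biswas, S. and Jacob, M., Convex recovery of continuous domain piecewise constant images from non-uniform Fourier samples, arXiv:1703.01405 (2017).
11. De Castro, Y., Duval, V. and Petit, R., Exact recovery of the support of piecewise constant images via total variation regularization, *Inverse Problems*, **40** (2024).
12. Wu, Y. and Verdú, S., Optimal phase transitions in compressed sensing, *IEEE Trans. Inform. Theory*, **58**, 6241–6263 (2012).
13. Helson, H. and Lowdenslager, D., Prediction theory and Fourier series in several variables, *Acta Math.*, **99**, 165–202 (1958).
14. Borichev, A., Sodin, M. and Weiss, B., Spectra of stationary processes on Z, *50 Years with Hardy Spaces*, Birkhäuser (2018).
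15. Ghosh, S., Determinantal processes and completeness of random exponentials: the critical case, arXiv:1211.2435 (2012).
16. Geman, S. and McClure, D.E., Bayesian image analysis: an application to single photon emission tomography, *Proc. Stat. Comput. Sect., Amer. Stat. Assoc.*, 12–18 (1985).
17. Venkataramani, R. and Bresler, Y., Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals, *IEEE Trans. Inform. Theory*, **46**, 2173–2183 (2000).
18. Möller, H.M. and Buchberger, B., The construction of multivariate polynomials with preassigned zeros, *Lecture Notes in Comput. Sci.*, **144**, 24–31 (1982).
19. Møller, J., *Lectures on Random Voronoi Tessellations*, Springer (1994).
20. Lück, W., *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*, Springer (2002).
21. Conze, J.P., Entropie d'un groupe abélien de transformations, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **25**, 11–30 (1972).
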